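# RATE-OPTIMAL TESTING AND INFERENCE FOR NONPARAMETRIC REGRESSION MODELS WITH UNKNOWN LINK FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A regression function built from sums and compositions of smooth functions of one variable can be estimated at the one-dimensional rate. This paper shows that it cannot be tested at the one-dimensional rate. For every fixed network with an unknown link, at least two covariates and Hölder smoothness $k>1$, the minimax rate for detecting a nonzero regression function is $n^{-2k/(4k+1+1/k)}$. The same rate governs significance tests and the smallest radius of honest confidence balls. For networks with multivariate components, under conditions on the smoothness and the architecture, the rate is set by the worst nested pair of components or, up to a logarithmic factor, by a single component. This yields the exact boundary of root-$n$ estimation in a partially linear model whose two nuisance functions are such networks. The upper bounds hold for every design on the unit cube and for heteroscedastic sub-Gaussian errors. The lower bounds are proved for uniform design and normal errors.

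**1. Introduction.** This paper determines the optimal accuracy of tests and confidence sets in the regression models of Horowitz and Mammen [13]. The basic case is

$$Y=F[m_1(X^1)+\cdots+m_d(X^d)]+U, \tag{1}$$

where $F,m_1,\ldots,m_d$ are unknown and $E[U|X]=0$. The general case is the network

$$Y=m\Big[\sum_{l_1=1}^{L_1}m_{l_1}\Big(\cdots\sum_{l_p=1}^{L_p}m_{l_1,\ldots,l_p}(X^{l_1,\ldots,l_p})\cdots\Big)\Big]+U, \tag{2}$$

where $p\ge1$ and a covariate may be used repeatedly. We write $H$ for the regression function.

Horowitz and Mammen showed that $H$ can be estimated at rate $n^{-k/(2k+1)}$ when all components have $k$ derivatives. The reason is that composition preserves entropy rates. The principle that a composition is as hard as its hardest component was developed further by Baraud and Birgé [1]. It underlies the theory of deep network regression in Bauer and Kohler [3], Schmidt-Hieber [27] and Kohler and Langer [18].

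Inference depends on a different rate. For one $k$-smooth function of one variable, alternatives can be detected at distance $n^{-2k/(4k+1)}$, which is smaller than the estimation error. See Ingster [15] and, for specification tests, Härdle and Mammen [12] and Horowitz and Spokoiny [14]. Gayraud and Ingster [9] treat additive alternatives, and Lundborg, Kim, Shah and Samworth [20] treat significance tests in Hölder classes. The same rate limits the adaptivity of confidence balls (Cai and Low [6], Robins and van der Vaart [24]). Its square decides whether quadratic functionals can be estimated at rate $n^{-1/2}$ (Bickel and Ritov [4], Robins, Tchetgen Tchetgen, Li and van der Vaart [23]). To our knowledge, this rate has not been determined for (1) or (2).

We show that the principle of the hardest component fails for these problems. In (1) and (2) with at least two covariates, the rate is

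$$\varepsilon_n=n^{-2k/(4k+1+1/k)}. \tag{3}$$

The effective dimension is thus $1+1/k$, whatever the depth and width of the network. For $k=2$ the rate is $n^{-8/19}$, strictly between the estimation rate $n^{-2/5}$ and the one-dimensional testing rate $n^{-4/9}$.

The exponent has a simple explanation. A link with $N$ oscillations has amplitude $N^{-k}$. If the index is known, the link is detected by a chi-square statistic with $N$ degrees of freedom. However, the index must be known to within $1/N$, which leaves about $\exp(N^{1/k})$ candidates. The largest of the centered statistics is then of order $(N\cdot N^{1/k})^{1/2}$. Equating this with $nN^{-2k}$ gives (3). The complexities of link and index add in estimation, but they multiply in testing.

The main difficulty is to show that no network is worse. A small regression function can result from cancellation among large components that are not identified, so one cannot linearize the model at a pilot estimate. Instead, we approximate $H$ by a sum of linear spaces in which the large spaces need only coarse knowledge of the network. We then remove these spaces from the data one at a time, beginning with the largest.

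Several ingredients have precedents. Tests based on collections of linear spaces appear in Baraud, Huet and Laurent [2], and chaining for quadratic forms in Krahmer, Mendelson and Rauhut [19]. Treating the finer of two factors as linear is the idea of Bony's paraproduct [5]. Quadratic forms that are unbiased under heteroscedasticity go back to Rao [22]; see also Kline, Saggio and Sølvsten [17]. Our lower bound shifts the index by the width of one oscillation of the link. Juditsky, Lepski and Tsybakov [16] used this device for the sup-norm bound discussed in [13]. We randomize both functions and use a second moment calculation like those for spiked matrices (Perry, Wein, Bandeira and Moitra [21]).

Section 2 treats tests in (1) and (2), and Section 3 treats confidence balls. Section 4 allows components with several arguments and unequal smoothness. Section 5 applies the results to root-$n$ estimation. Section 6 discusses limitations, and Section 7 contains the proofs.

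**2. Optimal testing in models with unknown link functions.** We observe $Y_i=H(X_i)+U_i$ for $i=1,\ldots,n$, where $n\ge2$. For $\beta>0$ and $b=\lceil\beta\rceil-1$, the Hölder norm of a function on $\mathbb R^t$ is

$$\|f\|_\beta=\max_{|a|\le b}\|\partial^af\|_\infty+\max_{|a|=b}\sup_{z\ne z'}\frac{|\partial^af(z)-\partial^af(z')|}{|z-z'|^{\beta-b}}.$$

Fix the architecture in (2), a real number $k>1$ and $B>0$. Let $\mathcal H=\mathcal H_k$ be the class of regression functions whose components all satisfy $\|f\|_k\le B$. We use the following assumptions.

(A1) The covariates are fixed or random and lie in $[0,1]^d$. Given the covariates, the $U_i$ are independent, have mean zero and satisfy $E\exp(U_i^2/c_U^2)\le2$.

(A2) $H\in\mathcal H$.

(A3) The pairs $(X_i,U_i)$ are i.i.d., and $X_i$ has distribution $P$.

The error variances are unknown and may depend on the covariates in any way. The distribution $P$ need not have a density, and the components need not be identified. We write $\|\cdot\|$ for the $L_2(P)$ norm. Constants $C$ may depend on the model and on $c_U$, but not on $n$ or the design.

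Put

$$r=1/k,\qquad \alpha=(1+1/k)/k,$$

and define

$$\varepsilon_n=n^{-2/(4+\alpha)},\qquad K=n\varepsilon_n^2=\varepsilon_n^{-\alpha/2},\qquad M_j=2^jK. \tag{4}$$

This agrees with (3). Let $J$ be the largest integer with $M_J\le\varepsilon_n^{-r}$. Our procedures rest on the following approximation result.

PROPOSITION 2.1. *There are a finite set $\mathcal N\subset\mathcal H$, finite families $\mathcal V_0,\ldots,\mathcal V_J$ of linear spaces of functions on $[0,1]^d$, and numbers $\mu_j\ge1$ with the following properties.*

(i) *$\log|\mathcal N|\le CK$ and $\log|\mathcal V_j|\le\mu_j$. Each space in $\mathcal V_j$ has dimension at most $CM_j$.*

(ii) *$\sum_{j=0}^J(M_j\mu_j)^{1/2}\le\Omega K$, where $\Omega\ge1$ is a constant.*

(iii) *Every $H\in\mathcal H$ can be written as $H=\widetilde H+D_0+\cdots+D_{J+1}$ with $\widetilde H\in\mathcal N$ and $\|D_{J+1}\|_\infty\le C\varepsilon_n$. For $j\le J$, the function $D_j$ lies in a space from $\mathcal V_j$ and satisfies $\|D_j\|_\infty\le CM_j^{-1/r}$.*

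We use these spaces to estimate the realized mean square of the errors,

$$S_n=n^{-1}\sum_{i=1}^nU_i^2.$$

Identify a function with its vector of values at the design points. Call a symmetric $n\times n$ matrix $Q$ *admissible* if its diagonal entries equal one and $0\preceq Q\preceq2I$. Given such a matrix and a subspace $V$, let $\Pi$ be the orthogonal projection onto $Q^{1/2}V$. Put $R=Q^{1/2}\Pi Q^{1/2}$, let $\Gamma$ be the diagonal matrix with entries $(1-R_{ii})^{1/2}$, and define

$$Q[V]=\Gamma(Q-R)\Gamma+I-\Gamma^4. \tag{5}$$

Subtracting $R$ removes $V$. The other terms restore the unit diagonal, which prevents a bias from heteroscedasticity. Lemma 7.1 shows that $Q[V]$ is again admissible.

For $V_j\in\mathcal V_j$, set $Q_{J+1}=I$ and $Q_j=Q_{j+1}[V_j]$ for $j=J,\ldots,0$. The estimator is

$$\widehat S=\min\ n^{-1}(Y-\widetilde H)^TQ_0(Y-\widetilde H), \tag{6}$$

where the minimum is over $\widetilde H\in\mathcal N$ and all choices of $V_0,\ldots,V_J$.

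THEOREM 2.2. *Let* (A1) *hold and let $x\ge1$. For any regression function, with conditional probability at least $1-6e^{-x}$,*

$$\widehat S\ge S_n-Cx\varepsilon_n^2. \tag{7}$$

*If* (A2) *also holds, then on the same event*

$$\widehat S\le S_n+Cx\varepsilon_n^2. \tag{8}$$

We apply this to two hypotheses. The first is $H=H_0$, where $H_0$ is a given bounded function. Put

$$T=n^{-1}\sum_{i=1}^n[Y_i-H_0(X_i)]^2-\widehat S,\qquad \Delta=\|H-H_0\|.$$

The second is that $H$ does not depend on the covariates with indices in a set $A$. Let $X^\circ$ be $X$ with these coordinates set to zero, and let $\widehat S^\circ$ be (6) computed from the pairs $(X_i^\circ,Y_i)$. Put

$$T_A=\widehat S^\circ-\widehat S,\qquad \Delta_A^2=E\operatorname{Var}[H(X)|X^\circ].$$

THEOREM 2.3. *Let* (A1)–(A3) *hold and let $0<\eta<1$. There is a constant $C_\eta$, depending also on a bound for $H_0$, with the following properties.*

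(i) *The test that rejects when $T>C_\eta\varepsilon_n^2$ has level $\eta$. Its power is at least $1-\eta$ whenever $\Delta^2>4C_\eta\varepsilon_n^2$.*

(ii) *The same holds for the second hypothesis, with $T_A$ and $\Delta_A$ in place of $T$ and $\Delta$.*

Part (ii) concerns an infinite-dimensional null hypothesis, and it does not require $E[H(X)|X^\circ]$ to belong to the model. For the lower bounds we assume the following.

(A4) The $X_i$ are i.i.d. uniform on $[0,1]^d$. The $U_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the covariates.

THEOREM 2.4. *Let* (A4) *hold with $\sigma=1$, and suppose that* (2) *contains at least two different covariates. For each $\eta>0$ there is $c>0$ such that, for large $n$, every test of $H=0$ against $\{H\in\mathcal H:\|H\|\ge c\varepsilon_n\}$ has maximal error probabilities whose sum is at least $1-\eta$. The same holds for the alternative $\Delta_A\ge c\varepsilon_n$, provided that $A$ contains a covariate occurring in* (2).

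For a single smooth function, a test that adapts to unknown smoothness loses a power of $\log\log n$ (Spokoiny [28]). There is no such loss here.

THEOREM 2.5. *Let* (A1) *and* (A3) *hold. Fix the architecture, $B$, $\eta$ and $1<k_0<k_1<\infty$. There are a constant $C$ and a test of $H=H_0$, neither depending on $k$, with the following properties. The level tends to zero. For large $n$, the power is at least $1-\eta$ for all $k\in[k_0,k_1]$ and all $H\in\mathcal H_k$ with $\|H-H_0\|\ge Cn^{-2k/(4k+1+1/k)}$.*

**3. Confidence balls.** Let $\widehat H$ be any estimator that is bounded by a constant and computed from an independent sample. Compute $T$ with $H_0=\widehat H$ and put $\widehat R^2=2(T+C_\eta\varepsilon_n^2)_+$.

THEOREM 3.1. (i) *Under* (A1)–(A3), *with probability at least $1-\eta$,*

$$\|\widehat H-H\|^2\le\widehat R^2\le3\|\widehat H-H\|^2+4C_\eta\varepsilon_n^2.$$

(ii) *Under the conditions of Theorem* 2.4, *there is $c>0$ such that, for large $n$, every confidence set with coverage at least $1-\eta$ on $\mathcal H$ has diameter at least $c\varepsilon_n$ with probability at least $1-3\eta$ when $H=0$.*

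Suppose that a confidence ball must be valid for smoothness $k$, while the components actually have smoothness $k'>k$. Least squares over $\mathcal H_{k'}$ then attains the rate $n^{-k'/(2k'+1)}$, by the entropy argument of [13]. In the setting of Theorem 2.4, the radius can have this order if and only if

$$k'\le\frac{2k^2}{k+1}.$$

The corresponding range for a single function is $k'\le2k$ [6, 24].

**4. Inference in networks with multivariate components.** Consider now a finite forest. Each node $v$ carries a function $f_v:\mathbb R^{t_v}\to\mathbb R$ with $\|f_v\|_{\beta_v}\le B$, and its output is $h_v=f_v(z_v)$. Each coordinate of $z_v$ is either a covariate or a sum of outputs of children of $v$. Each child enters exactly one coordinate. The regression function is the sum of the outputs of the roots, and $\mathcal H$ is the class of all such functions. This includes (2) and the hierarchical compositions in [3, 18, 27].

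Put $r_v=t_v/\beta_v$. Let $s_v$ be the largest $r_w$ among the strict descendants $w$ of $v$, with $s_v=0$ if there are none. Define

$$r=\max_v\frac{t_v}{\beta_v},\qquad \alpha=\max_v\frac{t_v+s_v}{\beta_v}, \tag{9}$$

and define $\varepsilon_n,K,M_j,J$ as before. For model (2) these are the quantities of Section 2. We make two further assumptions.

(A5) All $\beta_v>1$, and $r\le4$. For every $v$, either $\beta_v\ge2$ or $s_v\le t_v$.

(A6) There are a node $u$ attaining $\alpha$, a descendant $w$ with $r_w=s_u$, and $c_0>0$ such that, after relabeling the covariates, $\mathcal H$ contains every function

$$F[x_1+g(x_{t_u+1},\ldots,x_{t_u+t_w}),x_2,\ldots,x_{t_u}] \tag{10}$$

with $\|F\|_{\beta_u}\le c_0$ and $\|g\|_{\beta_w}\le c_0$. If $s_u=0$, there is no $w$ and we take $g=0$.

Assumption (A5) holds for all networks of univariate functions with smoothness above one. Assumption (A6) is used only for lower bounds. Some such condition is needed, since a chain $F[m_1(x_1)]$ is just one smooth function.

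Let $\rho_n=\varepsilon_n$ if $\alpha>r$. If $\alpha=r$, let $\rho_n=\varepsilon_n(1+\log n)^{C_0}$ for a sufficiently large constant $C_0$.

THEOREM 4.1. *Let* (A5) *hold. Then Proposition* 2.1 *holds with $\Omega\le C\rho_n/\varepsilon_n$. Theorems* 2.2, 2.3 *and* 3.1(i) *hold with $\rho_n$ in place of $\varepsilon_n$ in the error bounds, thresholds and radius.*

THEOREM 4.2. *Let* (A4)–(A6) *hold with unknown $\sigma^2\in[1/2,1]$. Then the lower bounds of Theorems* 2.4 *and* 3.1(ii) *hold with $\varepsilon_n=n^{-2/(4+\alpha)}$. For the significance test, $A$ must contain the covariate $x_1$ in* (10). *If $\alpha\le4$, the bounds also hold when $\sigma=1$ is known.*

For example, take (1) with $d\ge2$, a link of smoothness $\gamma>1$ and additive components of smoothness $\beta>1$. If $\gamma<\beta+1$, the exact testing rate is

$$n^{-2\gamma/(4\gamma+1+1/\beta)}.$$

If $\gamma\ge\beta+1$, it is the additive rate $n^{-2\beta/(4\beta+1)}$, up to a logarithmic factor. Thus an unknown link leaves the exponent unchanged exactly when it has at least one more derivative than the additive components.

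**5. Root-$n$ estimation of a parametric component.** Consider i.i.d. observations from the partially linear model of Robinson [25],

$$Y=\theta Z+H(X)+U,\qquad Z=G(X)+W, \tag{11}$$

with $H,G\in\mathcal H$, $E[U|X,Z]=0$ and $E[W|X]=0$. The usual debiased estimators have a remainder of the order of the product of the errors in $H$ and $G$. With network estimators this product is about $n^{-2/(2+r)}$, which leads to the condition $r<2$. See Chernozhukov et al. [7] and Farrell, Liang and Misra [8]. Gu, Yin, Cai and Fan ([11], Remark 2.2) ask for the optimal rate when $H$ is a hierarchical composition and $G$ is unrestricted; see also Gu [10]. We treat the case in which both functions are compositions.

Assume that $|\theta|\le1$. The regression functions of $Z$ and $Y\pm Z$ on $X$ belong to the model formed by two copies of the forest, with bound $2B$. That model has the same $r$ and $\alpha$. Write $\widehat S[\cdot]$ for its estimator (6) applied to a given response, and put

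$$\widehat\theta=\frac{\widehat S[Y+Z]-\widehat S[Y-Z]}{4\widehat S[Z]},$$

with $\widehat\theta=0$ if the denominator vanishes.

THEOREM 5.1. *Let* (A5) *hold.*

(i) *Suppose that $U$ and $W$ satisfy* (A1) *and that $EW^2$ is bounded away from zero. Then, uniformly over the model,*

$$\widehat\theta-\theta=\frac{\sum_iW_iU_i}{\sum_iW_i^2}+O_P(\rho_n^2). \tag{12}$$

*If $\alpha<4$, then $n^{1/2}(\widehat\theta-\theta)$ is asymptotically $N(0,E[W^2U^2]/(EW^2)^2)$.*

(ii) *Let* (A6) *also hold. Let $X$ be uniform, and let $U$ and $W$ be normal with unknown variances in $[1/4,2]$, with $X,U,W$ independent. There is $c>0$ such that, for large $n$, every estimator $\widetilde\theta$ satisfies*

$$\sup P\{|\widetilde\theta-\theta|\ge c(n^{-1/2}+n^{-4/(4+\alpha)})\}\ge1/4,$$

*where the supremum is over $\theta,H,G$ and the two variances.*

*Hence, under* (A5), (A6) *and $r<4$, the rate $n^{-1/2}$ is attainable if and only if $\alpha\le4$.*

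As an example, take a complete $t$-ary tree with $2\le t\le8$, at least three layers, distinct covariates and $\beta_v=2$ at every node. A node in the second layer can form the sum in (10), so (A6) holds. Here $r=t/2$ and $\alpha=3t/4$. The condition $r<2$ allows only $t\le3$. The classical condition for a single smooth function, $r\le4$, would allow $t\le8$. The true boundary is $t\le5$.

**6. Conclusions and extensions.** Composition preserves the rate of estimation but, in general, not the rate of inference. For models (1) and (2) with common smoothness $k$, the first unknown link raises the effective dimension from $1$ to $1+1/k$. Further layers do not raise it again.

The results have several limits. The estimator (6) searches an exponentially large set, and we make no claim about efficient computation. We use Hölder balls and sub-Gaussian errors, whereas [13] allows Sobolev classes and subexponential errors. The testing lower bounds are proved at $H=0$, and other null functions may be easier. A logarithmic gap remains when $\alpha=r$, and we do not determine the rate when (A5) or (A6) fails. Finally, Theorem 5.1 does not address the conjecture in [13] that penalized least squares is efficient for parametric components.

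**7. Proofs.** We work in the setting of Section 4 and write $\varepsilon=\varepsilon_n$. Model (2) satisfies (A5) with $\alpha>r$, so the results of Sections 2 and 3 are special cases. We use two published results.

First, a Hölder ball of order $\beta>0$ on a fixed cube in $\mathbb R^t$ has sup-norm $\delta$-entropy at most $C\delta^{-t/\beta}$ ([29], Theorem 2.7.1).

Second, under (A1), for a fixed matrix $\Xi$ with zero diagonal and $y>0$,

$$P\{|U^T\Xi U|>C(\|\Xi\|_Fy^{1/2}+\|\Xi\|_{\rm op}y)\}\le2e^{-y}. \tag{13}$$

This is the Hanson–Wright inequality [26]. The norms are the Frobenius and operator norms.

From (9) and (A5) we have

$$r\le\alpha<2r,\qquad s_v/\beta_v\le\alpha/2\quad\text{for all }v. \tag{14}$$

The last inequality follows from $s_v\le\alpha$ if $\beta_v\ge2$, and from (9) if $s_v\le t_v$.

PROOF OF PROPOSITION 2.1. All arguments $z_v$ take values in fixed cubes. Sup-norms of component functions refer to these cubes.

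STEP 1. We first expand $H$ around a coarse approximation. Apply the entropy bound to $f_v$ and to its first partial derivatives. This gives a subset of the Hölder ball, of log-cardinality at most $CK$, that contains for each $f_v$ an element $\widetilde f_v$ such that $g_v=f_v-\widetilde f_v$ satisfies

$$\|g_v\|_\infty\le K^{-\beta_v/t_v},\qquad\|\nabla g_v\|_\infty\le K^{-(\beta_v-1)/t_v}. \tag{15}$$

Let $\mathcal N$ consist of the networks built from these subsets. Denote the arguments, outputs and regression function of the approximating network by $\widetilde z_v,\widetilde h_v,\widetilde H$. Then

$$h_v-\widetilde h_v=g_v(z_v)+b_v^T(z_v-\widetilde z_v),\qquad b_v=\int_0^1\nabla\widetilde f_v[\widetilde z_v+y(z_v-\widetilde z_v)]\,dy.$$

Iterating down the forest gives the exact identity

$$H-\widetilde H=\sum_va_v\,g_v(z_v). \tag{16}$$

Here $a_v$ is the product, over the strict ancestors $u$ of $v$, of one coordinate of $b_u$. In particular, $|a_v|\le C$.

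If $r_v\le\alpha/2$, then (15) bounds the corresponding term of (16) by $C\varepsilon$. We put these terms into $D_{J+1}$ and call the other nodes *active*.

STEP 2. We bound the entropies of the possible functions $z_v$ and $a_v$. Since all components are Lipschitz, the class of functions $z_v$ has $\delta$-entropy at most $C\delta^{-s_v}$ for $\delta\le1$.

To determine $b_u$ within $C\delta$, it suffices to determine $\nabla\widetilde f_u$ within $\delta$, and $z_u$ and $\widetilde z_u$ within $\delta^{1/\min(1,\beta_u-1)}$. If $\beta_u<2$, then $s_u\le t_u$ by (A5). Hence the class of functions $a_v$ has $\delta$-entropy at most $C\delta^{-\kappa_v}$, where

$$\kappa_v=\max_u\max\{t_u/(\beta_u-1),\,s_u\}.$$

The outer maximum is over the strict ancestors of $v$, and $\kappa_v=0$ for a root.

STEP 3. We construct the linear spaces. For $N\ge1$, let $T_Ng_v$ be obtained by joining the Taylor polynomials of $g_v$ on a grid of mesh $1/N$ with a smooth partition of unity. This function lies in a fixed space of dimension at most $CN^{t_v}$, and

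$$\|g_v-T_Ng_v\|_\infty\le CN^{-\beta_v},\qquad\|\nabla(g_v-T_Ng_v)\|_\infty\le CN^{1-\beta_v}.$$

For an active node $v$, let $J_v\ge0$ be the largest integer with $M_{J_v}\le\varepsilon^{-r_v}$. By (14), $J=\max_vJ_v$. Put $N_j=M_j^{1/t_v}$, $g_{v0}=T_{N_0}g_v$ and $g_{vj}=T_{N_j}g_v-T_{N_{j-1}}g_v$ for $1\le j\le J_v$. Then $g_{vj}$ lies in a fixed space $E_{vj}$ of dimension at most $CM_j$. Using (15) for $j=0$, we have

$$\|g_{vj}\|_\infty\le CM_j^{-1/r_v},\qquad\|\nabla g_{vj}\|_\infty\le CM_j^{-(\beta_v-1)/t_v}. \tag{17}$$

Also, $\|g_v-\sum_jg_{vj}\|_\infty\le C\varepsilon$.

Let $w_{vj}=[1+\min(j,J_v-j)]^{-2}$. Choose nets inside the two classes of Step 2 so that $a_v$ and $z_v$ have approximations with

$$\|a_v-a_{vj}\|_\infty\le w_{vj}\varepsilon M_j^{1/r_v},\qquad\|z_v-z_{vj}\|_\infty\le w_{vj}\varepsilon M_j^{(\beta_v-1)/t_v}. \tag{18}$$

Both tolerances are at most one. By (17),

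$$\|a_vg_{vj}(z_v)-a_{vj}g_{vj}(z_{vj})\|_\infty\le Cw_{vj}\varepsilon.$$

These errors sum to at most $C\varepsilon$. Define

$$D_j=\sum_va_{vj}g_{vj}(z_{vj}),\qquad V_j=\sum_v\{a_{vj}\,e(z_{vj}):e\in E_{vj}\},$$

where the sums are over active nodes with $J_v\ge j$. Let $\mathcal V_j$ consist of the spaces $V_j$ for all choices of net elements. This proves (iii) and the dimension bound.

STEP 4. It remains to count the spaces. Write $M_j=\varepsilon^{-x_j}$, so that $x_j\in[\alpha/2,r_v]$ for $j\le J_v$. Let $\kappa$ be the largest of all $\kappa_v$ and $s_v$. By Step 2 and (18), we can take $\mu_j=\sum_v\mu_{vj}$, where $\mu_{vj}\ge1$ is defined by

$$M_j\mu_{vj}=Cw_{vj}^{-\kappa}\big(\varepsilon^{-A_1(x_j)}+\varepsilon^{-A_2(x_j)}\big) \tag{19}$$

with the affine functions

$$A_1(x)=x+\kappa_v(1-x/r_v),\qquad A_2(x)=x+s_v[1-x(\beta_v-1)/t_v].$$

We have $A_2(0)=s_v\le r$, $A_2(r_v)=(t_v+s_v)/\beta_v\le\alpha$ and $A_1(r_v)=r_v\le r$.

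We claim that $A_1(\alpha/2)\le\alpha$. If $\kappa_v\le r$, this follows from $A_1(0)=\kappa_v$. Otherwise $\kappa_v=t_u/(\beta_u-1)$ for an ancestor $u$, and

$$A_1(r_v/\beta_u)=(r_v+t_u)/\beta_u\le\alpha.$$

By (14), $\alpha/2$ lies between $r_v/\beta_u$ and $r_v$. This proves the claim.

Put $c_*=(\alpha-r)/r$. Linear interpolation gives, for $x\in[\alpha/2,r_v]$,

$$\alpha-A_1(x)\ge c_*(x-\alpha/2),\qquad\alpha-A_2(x)\ge c_*(r_v-x).$$

Now $\varepsilon^{x_j-\alpha/2}=2^{-j}$, $\varepsilon^{r_v-x_j}\le2^{j-J_v}$ and $\varepsilon^{-\alpha}=K^2$. Therefore (19) yields

$$(M_j\mu_{vj})^{1/2}\le CK[1+\min(j,J_v-j)]^{\kappa}\,2^{-c_*\min(j,J_v-j)/2}.$$

The sum over $j$ and $v$ is at most $CK$ if $\alpha>r$, and at most $CK(1+\log n)^{\kappa+1}$ if $\alpha=r$. This proves (ii) in the form stated in Theorem 4.1. □

For a positive semidefinite matrix $Q$, write $|D|_Q=(D^TQD)^{1/2}$.

LEMMA 7.1. *Let $Q$ be admissible and let $\dim V\le M$. Then $Q[V]$ is admissible and $\|Q[V]-Q\|_F\le CM^{1/2}$. Moreover, for $D\in\mathbb R^n$ and $e\in V$,*

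$$|D|_{Q[V]}\le|D-e|_Q+4M^{1/2}\|D\|_\infty. \tag{20}$$

PROOF. We have $0\preceq R\preceq Q$ and $\operatorname{rank}R\le M$. Hence $0\le R_{ii}\le1$, $\operatorname{tr}R\le2M$ and $\|R\|_F\le2M^{1/2}$. The matrix (5) is positive semidefinite and has unit diagonal. Also,

$$Q[V]\preceq2\Gamma^2+I-\Gamma^4=2I-(I-\Gamma^2)^2\preceq2I.$$

The diagonal entries of $I-\Gamma$ and $I-\Gamma^4$ are nonnegative and at most $R_{ii}$ and $2R_{ii}$, respectively. The Frobenius bound therefore follows from

$$Q[V]-Q=[\Gamma(Q-R)\Gamma-(Q-R)]-R+(I-\Gamma^4).$$

Finally, $(Q-R)e=Q^{1/2}(I-\Pi)Q^{1/2}e=0$. Thus

$$|D|_{Q[V]}\le|D-e|_{Q-R}+|(I-\Gamma)D|_{Q-R}+[\operatorname{tr}(I-\Gamma^4)]^{1/2}\|D\|_\infty.$$

The first term is at most $|D-e|_Q$. Each of the other two is at most $2M^{1/2}\|D\|_\infty$. □

PROOF OF THEOREM 2.2. Condition on the covariates and put $\bar\mu_j=\mu_j+\cdots+\mu_J$. The matrix $Q_j-Q_{j+1}$ depends only on $V_j,\ldots,V_J$, so it takes at most $\exp(\bar\mu_j)$ values. By Lemma 7.1 it has zero diagonal, operator norm at most two and Frobenius norm at most $CM_j^{1/2}$.

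Apply (13) to each value with $y=(1+x)\bar\mu_j$. Since $\bar\mu_j\ge\mu_J+J-j$, the total failure probability is at most $4e^{-x\mu_J}$. Outside this event, for all choices of the spaces,

$$|U^TQ_0U-nS_n|\le Cx\sum_j[(M_j\bar\mu_j)^{1/2}+\bar\mu_j].$$

Because $M_j=2^jK$, Proposition 2.1(ii) gives

$$\sum_j(M_j\bar\mu_j)^{1/2}\le\sum_l\mu_l^{1/2}\sum_{j\le l}M_j^{1/2}\le C\Omega K$$

and

$$\sum_j\bar\mu_j=\sum_l(l+1)\mu_l\le K^{-1}\sum_lM_l\mu_l\le\Omega^2K.$$

Hence

$$|U^TQ_0U-nS_n|\le Cx\Omega^2K. \tag{21}$$

Next put $D=H-\widetilde H$. There are at most $\exp(C\Omega^2K)$ pairs $(\widetilde H,Q_0)$, and the Euclidean norm of $Q_0D$ is at most $2^{1/2}|D|_{Q_0}$. The sub-Gaussian tail bound for linear forms shows that, outside an event of probability $2e^{-x\mu_J}$, all pairs satisfy

$$2|D^TQ_0U|\le C|D|_{Q_0}(x\Omega^2K)^{1/2}\le|D|_{Q_0}^2+Cx\Omega^2K.$$

Together with (21), this gives

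$$-Cx\Omega^2K\le(Y-\widetilde H)^TQ_0(Y-\widetilde H)-nS_n\le2|D|_{Q_0}^2+Cx\Omega^2K \tag{22}$$

for all pairs, with probability at least $1-6e^{-x\mu_J}$. Since $\Omega^2K/n\le C\rho_n^2$, this proves (7). We have not used (A2).

Now let $H\in\mathcal H$, and choose $\widetilde H$ and the spaces as in Proposition 2.1(iii). Put $\bar D_j=D_j+\cdots+D_{J+1}$. Then $\|\bar D_j\|_\infty\le CM_j^{-1/r}$ for $j\le J$. By (20) with $e=D_j$,

$$|\bar D_j|_{Q_j}\le|\bar D_{j+1}|_{Q_{j+1}}+CM_j^{1/2-1/r}.$$

Sum over $j$ and use $r\le4$ and $r\le\alpha$. This gives

$$|D|_{Q_0}\le Cn^{1/2}\varepsilon+C\sum_jM_j^{1/4}\le CK^{1/2}+C\varepsilon^{-r/4}\le CK^{1/2}.$$

Now (8) follows from (22). □

PROOF OF THEOREMS 2.3, 3.1(i) AND 4.1. Let $h_i=H(X_i)-H_0(X_i)$. Then

$$T=n^{-1}\sum_i(h_i^2+2h_iU_i)+S_n-\widehat S.$$

The average has mean $\Delta^2$ and variance at most $C\Delta^2/n$. By Chebyshev's inequality and Theorem 2.2, with probability at least $1-\eta$,

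$$|T-\Delta^2|\le\Delta^2/2+C_\eta\rho_n^2. \tag{23}$$

This proves Theorem 2.3(i). Conditioning on $\widehat H$ gives Theorem 3.1(i).

For the significance test put $h_i=H(X_i)-E[H(X_i)|X_i^\circ]$. The regression of $Y_i$ on $X_i^\circ$ has errors $U_i+h_i$, which satisfy (A1) with a larger constant. Apply (7) to $\widehat S^\circ$ and (8) to $\widehat S$. With probability at least $1-\eta$,

$$T_A\ge n^{-1}\sum_i(h_i^2+2h_iU_i)-C'_\eta\rho_n^2\ge\Delta_A^2/2-C_\eta\rho_n^2.$$

Under the null hypothesis, $Y_i=H(X_i^\circ)+U_i$. Then (7) and (8) apply to both estimators, so $T_A\le C_\eta\rho_n^2$ with probability at least $1-\eta$. All assertions of Theorem 4.1 have now been proved. □

PROOF OF THEOREM 2.5. Take a grid in $[k_0,k_1]$ that starts at $k_0$ and has mesh $1/\log n$. For each grid point $k'$, construct $\widehat S_{k'}$ with bound $3B$. The constants in the entropy and Taylor bounds are uniform on this range. The exponent $\kappa$ is bounded, and $c_*=1/k'$ is bounded below. Thus the constants in (22) are uniform in $k'$.

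For the root of (2), the second term of (19) gives $\mu_J\ge\varepsilon_n(k')^{-1/k'^2}$. This is at least a fixed positive power of $n$. Hence (22), with $x=1$, holds at all grid points simultaneously with probability tending to one. Define

$$S^*=\min_{k'}[\widehat S_{k'}+C\varepsilon_n(k')^2].$$

For large enough $C$, we have $S^*\ge S_n$ on this event.

Let $H\in\mathcal H_k$, and let $k'$ be the largest grid point not exceeding $k$. Then $\|f\|_{k'}\le3\|f\|_k$ and $\varepsilon_n(k')\le C\varepsilon_n(k)$. Therefore $S^*\le S_n+C\varepsilon_n(k)^2$ on the same event.

Reject when $n^{-1}\sum_i[Y_i-H_0(X_i)]^2>S^*$. Under the null hypothesis the left side equals $S_n$, so the level tends to zero. The power bound follows as in (23). □

All lower bounds follow from the next lemma.

LEMMA 7.2. *Let* (A4)–(A6) *hold and let $\eta>0$. There is $c>0$ such that the following is true for large $n$ and $\tau=c\varepsilon_n$. There is a prior on $\mathcal H$ under which $\|H\|=\tau$ and $\int_0^1H\,dx_1=0$. The resulting law of the sample, with $\sigma^2=1-\tau^2$, is within total variation distance $\eta$ of the law with $H=0$ and $\sigma^2=1$. If $\alpha\le4$, one may take $\sigma^2=1$ in both laws.*

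PROOF. With $u,w$ as in (A6), write $t=t_u$, $\gamma=\beta_u$, $s=s_u$, $q=t_w$ and $\beta=\beta_w$. Thus $s=q/\beta$ and $\alpha=(t+s)/\gamma$. We have $s\le t$. For $\gamma<2$ this is (A5), and for $\gamma\ge2$ it follows from $\alpha\ge s$.

Let $N$ be an even integer of order $\varepsilon^{-1/\gamma}$, and let $L$ be the largest integer with $2^L\le N^{1/\beta}$. Put $M=N^t$ and $\mu=2^{Lq}$. If $s=0$, put instead $q=0$, $\mu=1$ and $g=0$. In both cases,

$$\mu\le M,\qquad M\mu\asymp\varepsilon^{-\alpha}=n^2\varepsilon^4. \tag{24}$$

Constants $C$ and $c_1,c_2,c_3$ below do not depend on $c$.

STEP 1. We randomize the index. Let $\zeta$ be smooth and compactly supported, with $\zeta=1$ on $[0,1]^q$. Define

$$g(y)=\frac{c_1}{N}\sum_{l=0}^L2^l\sum_{a\in\{0,\ldots,2^{L-l}-1\}^q}\vartheta_{la}\,\zeta(2^{L-l}y-a),$$

where the $\vartheta_{la}$ are independent and uniform on $[-1,1]$. The $l$th term has Hölder norm at most $Cc_12^{-l(\beta-1)}$. Thus $\|g\|_\beta\le c_0$ for a small fixed $c_1$.

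Let $g'$ be an independent copy of $g$. For an integer $\nu$, put

$$\phi_\nu=\int_{[0,1]^q}e^{2\pi i\nu[g(y)-g'(y)]}\,dy,\qquad d_\nu=\min(1,|\nu|/N).$$

We claim that

$$E\exp(c_2\,\mu\,d_\nu^{2q}|\phi_\nu|^2)\le2. \tag{25}$$

This is immediate if $q=0$, with the convention $d_\nu^0=1$. It is also immediate if $\nu=0$.

Otherwise, condition on $g'$ and reveal the $\vartheta_{la}$ one at a time, in decreasing order of $l$. For each $y$ and each level $l'$, some bump of that level equals one at $y$. Averaging over its coefficient multiplies $e^{2\pi i\nu g(y)}$ by a factor of modulus at most $\min\{1,C/(d_\nu2^{l'})\}$. So, as long as the levels below $l$ are unrevealed, the conditional expectation of $e^{2\pi i\nu g(y)}$ has modulus at most

$$\prod_{l'<l}\min\{1,C/(d_\nu2^{l'})\}\le C(d_\nu2^l)^{-q}. \tag{26}$$

For $l\ge q$, keep only the last $q$ factors. For $l<q$, bound the product by one.

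A coefficient of level $l$ affects a set of volume at most $C2^{lq}/\mu$. By (26), every increment of the Doob martingale of $\phi_\nu$ has modulus at most $Cd_\nu^{-q}/\mu$. There are at most $C\mu$ increments. Taking $l=L+1$ in (26) shows that the initial value has modulus at most $Cd_\nu^{-q}/\mu$. Azuma's inequality for the real and imaginary parts proves (25).

STEP 2. We randomize the link. Choose a smooth $\chi$ supported in $(-1,1)$ with $\sum_{b\in\mathbb Z}\chi(z-b)^2=1$. Choose a smooth $\psi$ with $\int\psi^2=1$ and vanishing moments of orders $0,\ldots,q$. Take its support so short that $2^{t-1}$ translates of $\psi$ have disjoint supports in $(0,1)$. Index these translates by the parity classes $\bar b$ of vectors $b=(b_2,\ldots,b_t)$.

For $(a,b)\in\{0,\ldots,N-1\}^t$, let $e_{ab}$ be the periodization, with period one in each coordinate, of

$$M^{1/2}\psi_{\bar b}(Nz_1-a)\prod_{j=2}^t\chi(Nz_j-b_j).$$

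These $M$ functions have disjoint supports and are orthonormal on $[0,1]^t$. With independent random signs $\xi_{ab}$, put

$$F=\tau M^{-1/2}\sum_{a,b}\xi_{ab}e_{ab}.$$

Then $\|F\|_\gamma\le C\tau N^\gamma\le c_0$ for small $c$. Define $H$ by (10). By periodicity, $\|H\|=\tau$ and $\int H\,dx_1=0$. Also, $\|H\|_\infty\le C\tau$.

The bounded function $\Psi=F^2/\tau^2-1$ does not depend on the signs. It has period $1/N$ in $z_1$, and its integral over $z_1$ vanishes by the choice of $\chi$. Hence its Fourier series in $z_1$ contains only frequencies $|\nu|\ge N$.

STEP 3. We compute the second moment of the likelihood ratio. Let $p_a$ be the $N(a,1-\tau^2)$ density and $p$ the standard normal density. For $|a|,|b|\le C\tau$,

$$\begin{aligned}\int\frac{p_ap_b}{p}&=(1-\tau^4)^{-1/2}\exp\Big\{\frac{ab-\tau^2(a^2+b^2)/2}{1-\tau^4}\Big\}\\&=1+ab+\tfrac12(a^2-\tau^2)(b^2-\tau^2)+O(\tau^6).\end{aligned}$$

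Let $H'$ be an independent draw from the prior, and let $\mathcal D$ be the chi-square divergence of the mixture from the null law. Using $1+y\le e^y$ and the Cauchy–Schwarz inequality, we obtain

$$1+\mathcal D\le e^{Cn\tau^6}\big[Ee^{2n\langle H,H'\rangle}\big]^{1/2}\big[Ee^{n\langle H^2-\tau^2,\,H'^2-\tau^2\rangle}\big]^{1/2}. \tag{27}$$

Since $\alpha<2r\le8$, we have $n\tau^6\le c^6$.

STEP 4. We bound the two expectations in (27). Given $g$ and $g'$, let $\mathcal T$ be the operator on periodic functions that multiplies the $\nu$th Fourier coefficient in $z_1$ by $\phi_\nu$. Its norm is at most one. Integration over $x_1$ and $y$ gives

$$\langle H,H'\rangle=\langle\mathcal TF,F'\rangle=\tau^2M^{-1}\xi^T\Sigma\xi',$$

where $\Sigma$ has entries $\langle\mathcal Te_{ab},e_{a'b'}\rangle$. Thus $\|\Sigma\|_{\rm op}\le1$. By Bessel's inequality and the vanishing moments of $\psi$,

$$\|\Sigma\|_F^2\le\frac MN\sum_\nu|\widehat\psi(\nu/N)|^2|\phi_\nu|^2\le CM\sum_\nu\pi_\nu d_\nu^{2q}|\phi_\nu|^2.$$

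Here the $\pi_\nu$ are probability weights proportional to $(1+\nu^2/N^2)^{-1}$. Jensen's inequality and (25) give

$$E\exp(c_3\,\mu\|\Sigma\|_F^2/M)\le2. \tag{28}$$

Put $\lambda=2n\tau^2/M$. By (24), $\lambda^2\le Cc^4\mu/M\le1/2$ for small $c$. Because $\cosh y\le e^{y^2/2}$, replacing first $\xi$ and then $\xi'$ by standard normal vectors can only increase the exponential moment. Hence

$$E[e^{\lambda\xi^T\Sigma\xi'}|g,g']\le\det(I-\lambda^2\Sigma^T\Sigma)^{-1/2}\le\exp(\lambda^2\|\Sigma\|_F^2).$$

By (28), the first expectation in (27) is at most $\exp(Cc^4)$.

The exponent in the second expectation is $n\tau^4\langle\mathcal T\Psi,\Psi\rangle$. By Step 2, it is at most $Cn\tau^4$ times a nonrandom convex combination of the $|\phi_\nu|$ with $|\nu|\ge N$. From (24) and $t/\gamma\le4$,

$$n\tau^4\le Cc^4(M\mu)^{1/2}\varepsilon^2\le Cc^4\mu^{1/2}.$$

Now use $\mu^{1/2}|\phi_\nu|\le1+\mu|\phi_\nu|^2$, Jensen's inequality and (25). The second expectation is also at most $\exp(Cc^4)$.

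Thus $\mathcal D\le\exp(Cc^4)-1$. The total variation distance is at most $\mathcal D^{1/2}$, which proves the first assertion for small $c$.

If both variances equal one, the integral in Step 3 is $e^{ab}=1+ab+O(\tau^4)$. Then $1+\mathcal D\le e^{Cn\tau^4}Ee^{n\langle H,H'\rangle}$. For $\alpha\le4$ we have $n\tau^4\le c^4$, and the same bound follows. □

PROOF OF THEOREMS 2.4, 3.1(ii) AND 4.2. We first verify (A6) for model (2). Choose two terminal nodes with different covariates $x_1$ and $x_2$. Any covariate in the model can serve as $x_1$. Let $u$ be their lowest common ancestor, and let $w$ be the terminal node of $x_2$. Like every nonterminal node, $u$ attains $\alpha$.

Set to zero all functions off the two paths to the root. At the nodes on these paths other than $u$ and $w$, use a function equal to a small multiple of the identity on $[-2,2]$. The resulting constant factors can be absorbed into the functions at $u$ and $w$. This gives (10) for small $c_0$.

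Lemma 7.2 now gives the lower bound for testing $H=0$. If $A$ contains $x_1$, then $E[H(X)|X^\circ]=0$ under the prior, so $\Delta_A=\tau$. This gives the bound for significance tests.

A confidence set with coverage $1-\eta$ contains a function of norm $\tau$ with probability at least $1-\eta$ under the mixture. It therefore does so with probability at least $1-2\eta$ under $H=0$. Under $H=0$ it also contains zero with probability at least $1-\eta$. Its diameter is thus at least $\tau$ with probability at least $1-3\eta$. □

PROOF OF THEOREM 5.1. The errors in the regressions of $Y\pm Z$ on $X$ are $U+(\theta\pm1)W$. By Theorem 4.1,

$$\widehat S[Y+Z]-\widehat S[Y-Z]=4n^{-1}\sum_i(U_i+\theta W_i)W_i+O_P(\rho_n^2)$$

and $\widehat S[Z]=n^{-1}\sum_iW_i^2+O_P(\rho_n^2)$. This proves (12). If $\alpha<4$, then $\rho_n^2=o(n^{-1/2})$, and the central limit theorem completes the proof of (i).

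For (ii), start from data $Y=H^*(X)+U^*$ satisfying (A4). Let $Z=Y+V$, where $V$ is an independent standard normal variable. Put

$$\theta=\frac{\sigma^2}{1+\sigma^2},\qquad W=U^*+V,\qquad U=U^*-\theta W.$$

Then $U$ and $W$ are independent, with variances $\theta$ and $1+\sigma^2$. Model (11) holds with $G=H^*$ and $H=(1-\theta)H^*$, both in $\mathcal H$.

The two laws of Lemma 7.2 correspond to values of $\theta$ that differ by at least $\tau^2/4$. With $\eta=1/2$, every estimator therefore errs by at least $\tau^2/8$ with probability at least $1/4$ under one of them. This gives the bound of order $n^{-4/(4+\alpha)}$. The bound of order $n^{-1/2}$ is the usual two-point bound in the normal linear model with $H=G=0$. □
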